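\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cs}{\mathcal{C}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\prb}{\mathrm{Prob}}
\newcommand{\inp}[2]{\langle #1, #2\rangle}
\newcommand{\Mp}[1]{\mathcal{M}_+(#1)}

\title{\textbf{Exact Unsafe Probabilities for Stochastic Processes\\
using a Concave Value Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that a stochastic process reaches an unsafe set is bounded above by a
linear program in occupation measures. Miller, Tacchi, Henrion and Sznaier showed that
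this bound is exact, by invoking a theorem that represents every feasible point by a
stopped process. This paper gives a short direct proof for general generators. When the
martingale condition is imposed only approximately, and only on finitely many test
functions, the worst-case probability becomes a concave function of the initial values of
those test functions. Polynomial approximation of this concave function produces barrier
functions that close the gap.
\end{abstract}

\section{Introduction}

Safety verification asks how likely it is that a system started in a set $X_0$ will meet
an unsafe set $X_u$ within a given time. Stochastic barrier functions \cite{prajna} bound
this probability from above, as does a Linear Program (LP) in occupation measures. The
main theorem of Miller, Tacchi, Henrion and Sznaier \cite[Theorem 3.1]{mths} states that
the LP has no relaxation gap, provided that the sets are compact and the test functions of
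the generator $\Lie$ form an algebra that separates points.

The proof in \cite{mths} applies Theorem 3.1 of Cho and Stockbridge \cite{cho}, which
realizes every feasible point of the LP by a stopped process. That result rests on the
stationary theory of Kurtz and Stockbridge \cite{ks98} (see also \cite{ks01}), which
extends Echeverr\'ia's theorem \cite{ech}, \cite[Theorem 4.9.17]{ek}. Written out, this
route has four stages. The state space is enlarged so that stopped trajectories restart.
Approximating Markov kernels are built from the Hahn--Banach theorem, the Riesz theorem and
disintegration. A tightness argument yields a stationary process. Finally, one cycle of
that process is extracted by a change of measure.

Of these four stages, the present proof keeps only the tightness argument. It never builds
a process from the measures. We take $k$ test functions $V=(v_1,\dots,v_k)$, and let
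$\Phi(y)$ be the largest probability of unsafety among processes $Z$ for which
$V(Z)-\int \Lie V(Z)$ stays within $1/k$ of a martingale with mean $y$. The proof then
has two steps:
\begin{enumerate}
\item Tossing a coin shows that $\Phi$ is concave, and waiting for a short time $h$ shows
that $\Phi(V-h\Lie V)\geq\Phi(V)$. It follows that $\Phi(V)$ is a uniform limit of barrier
functions.
\item By tightness, $\Phi(V)$ decreases to the true probability of unsafety as
$k\to\infty$.
\end{enumerate}
Since the barrier functions are constructed along the way, strong duality in continuous
time follows without an infinite-dimensional duality theorem.

The closest earlier argument is the proof of Echeverr\'ia's theorem in \cite{ek}. From it
we borrow the tangent inequality for convex polynomials at the point $V-h\Lie V$, and the
use of squared test functions to prove tightness. Obtaining concavity by splicing
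martingales is the idea behind Burkholder's method \cite{burkholder}. Perturbing a control
problem and then smoothing its value function is familiar for diffusions from Fleming and
Vermes \cite{fv} and Krylov \cite{krylov}. A recent converse barrier theorem of Xue
\cite{xue} uses parabolic regularity, and requires uniform ellipticity and a smooth
boundary. The step that we have not found elsewhere is to write the relaxed value as a
concave function of the test functions themselves, so that it can be smoothed for an
arbitrary generator.

Section \ref{sec:prelim} fixes notation and collects the standard tools. Section
\ref{sec:lp} states the problem, the theorem and its consequences. Section
\ref{sec:conclusion} concludes. Appendix \ref{app:gap} proves the theorem, and Appendix
\ref{app:cor} derives the consequences.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The state set is $X\subseteq\R^n$, with subsets $X_0$ and $X_u$. We write
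\[
K=[t_0,T]\times X,\qquad U=[t_0,T]\times X_u,\qquad z=(t,x).
\]
The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|$, and
$a\wedge b=\min(a,b)$. The indicator of a set $A$ is $I_A$. Operators act on vectors of
functions coordinatewise.

\subsection{Analysis and Measure Theory}

The finite nonnegative Borel measures on $S$ form the cone $\Mp{S}$, and
$\inp{f}{\mu}=\int f\,d\mu$. A finite concave function on an open convex subset of $\R^k$
is continuous, and has a supporting affine function at each point. The following
approximation fact is standard.

\begin{lem}
\label{lem:poly}
Let $\Phi$ be finite and concave on an open convex set $O\subseteq\R^k$, and let
$B\subset O$ be compact. Then $\Phi$ is a uniform limit on $B$ of polynomials that are
concave on $\R^k$.
\end{lem}
\begin{proof}
Approximate $\Phi$ on $B$ by a minimum of finitely many supporting affine functions.
Mollify this minimum and subtract a small multiple of $|y|^2$, so that the Hessian is
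negative definite. Choose $R>0$ with $B\subseteq\{|y|\leq R/2\}$. Weierstrass
approximation in $C^2$ gives a polynomial $q$ that is close to $\Phi$ on $B$ and concave
on $\{|y|\leq R\}$. The convex polynomial $(|y|/R)^{2m}$ is at most $4^{-m}$ on $B$. Its
Hessian is at least $2mR^{-2}(|y|/R)^{2m-2}$ times the identity, which dominates
$\nabla^2q$ on $\{|y|\geq R\}$ for large $m$. Take $q-(|y|/R)^{2m}$.
\end{proof}

\subsection{Stochastic Processes}

As in \cite{mths}, the generator of a continuous-time process is the linear map
$\Lie:\cs\to C(K)$ given by
\[
\Lie v(z)=\lim_{\delta\downarrow0}\big(\E[v(z_\delta)]-v(z)\big)/\delta,
\]
where $z_\delta=(t+\delta,x(t+\delta))$ is the process started at $z$. (If $z_\delta$ can
lie outside $K$, the test functions are restrictions of functions on the ambient space.)
We use two consequences of this formula. The first is
\begin{equation}
\label{eq:time}
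t,\ t^2\in\cs,\qquad \Lie t=1,\qquad \Lie t^2=2t .
\end{equation}
The second is that, for $V\in\cs^k$ and a concave polynomial $\phi$ with $\phi(V)\in\cs$,
\begin{equation}
\label{eq:jensen}
\Lie[\phi(V)]\leq\nabla\phi(V)\cdot\Lie V .
\end{equation}
To see this, put $a=V(z)$ and $b=V(z_\delta)$ in
$\phi(b)-\phi(a)\leq\nabla\phi(a)\cdot(b-a)$, take expectations, divide by $\delta$, and
let $\delta\downarrow0$.

A process follows $\Lie$ when it solves the martingale problem. Filtrations are
right-continuous, martingales are c\`adl\`ag, and $s\geq0$ denotes elapsed time.

\begin{defn}
A \textbf{path} $(Z,\tau)$ consists of an adapted c\`adl\`ag $K$-valued process $Z$ and a
finite stopping time $\tau$, on some filtered probability space, with $Z_s=Z_\tau$ for
$s\geq\tau$. For $v\in\cs$, set
\[
N^v_s=v(Z_s)-\int_0^{s\wedge\tau}\Lie v(Z_r)\,dr .
\]
The path is a \textbf{trajectory} from $z=(t,x)$ if $Z_0=z$, the time coordinate of $Z_s$
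is $t+(s\wedge\tau)$, and $N^v$ is a martingale for every $v\in\cs$.
\end{defn}

Limits of paths will be taken using Aldous's criterion.

\begin{lem}[{\cite[Theorem VI.4.5]{js}}]
\label{lem:aldous}
Let $Z^k$ be adapted c\`adl\`ag processes with values in a fixed compact subset of a
Euclidean space. Suppose that, for every $\rho>0$,
\[
\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ \sup_{\sigma,\sigma'}\
\prb\big[\,|Z^k_{\sigma'}-Z^k_\sigma|\geq\rho\,\big]=0,
\]
where $\sigma\leq\sigma'\leq\sigma+\delta$ range over bounded stopping times. Then the
laws of the $Z^k$ are tight in the Skorokhod space of c\`adl\`ag functions on
$[0,\infty)$.
\end{lem}

Convergence in the Skorokhod space implies convergence at $s=0$ and at each continuity
point of the limit. A c\`adl\`ag process has at most countably many fixed times of
discontinuity \cite[Chapter VI]{js}.

In discrete time, $\Lie v=(\Pi v-v)/\Delta t$, where $\Pi$ is the transition kernel of the
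time-state chain on $K$. States at which the chain must stop are absorbing. A trajectory
is then this chain halted at a stopping time within the horizon, and integrals in time are
sums over steps with weight $\Delta t$.

\subsection{Occupation Measures}

The \textbf{occupation measure} $\mu$ and the \textbf{terminal measure} $\mu_\tau$ of a
trajectory from $z$ are
\[
\mu(A)=\E\int_0^\tau I_A(Z_s)\,ds,\qquad \mu_\tau(A)=\prb[Z_\tau\in A].
\]
Because $\tau\leq T-t_0$, we have $\E N^v_\tau=v(z)$. This is Dynkin's formula,
\begin{equation}
\label{eq:dynkin}
\inp{v}{\mu_\tau}=v(z)+\inp{\Lie v}{\mu}\qquad\forall v\in\cs .
\end{equation}

\section{Unsafety Problem and Linear Programs}
\label{sec:lp}

\subsection{Problem Statement}

The worst-case probabilities of unsafety from a point and from $X_0$ are
\begin{subequations}
\begin{align}
P^*(z)&=\sup\big\{\prb[Z_\tau\in U] : (Z,\tau)\text{ is a trajectory from }z\big\},
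\label{eq:P}\\
P^*(t_0,X_0)&=\sup_{x_0\in X_0}P^*(t_0,x_0).
\end{align}
\end{subequations}

This is the quantity studied in \cite{mths}, where a process is identified with the
solution of its martingale problem. Indeed, suppose that the martingale problem on the
ambient space is well posed. A solution up to a stopping time can be continued to a
solution for all times \cite[Lemma 4.5.16]{ek}, so each trajectory is a halted copy of the
process $x(\cdot)$. On the event $Z_\tau\in U$, this copy has met $X_u$ by time $T$
without leaving $X$. The supremum in \eqref{eq:P} is therefore attained by halting at time
$\tau_m=\min(\tau_u,\tau_X,T)$, where $\tau_u$ is the hitting time of $X_u$ and $\tau_X$
is the exit time from $X$. Thus
\[
P^*(t_0,x_0)=\prb[x(\tau_m)\in X_u].
\]
The proof below works with \eqref{eq:P} and does not need well-posedness.

\subsection{Assumptions}

The assumptions are those of \cite{mths}, with the same numbering:
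\begin{enumerate}
\item[A1] $X$, $X_0$ and $X_u$ are compact.
\item[A2] The horizon $[t_0,T]$ is bounded.
\item[A3] The process is halted at its first exit from $X$, or at $T$ if that comes first.
\item[A4] The domain $\cs$ of $\Lie$ lies in $C(K)$ and contains $1$, and $\Lie1=0$.
\item[A5] $\cs$ is closed under products and separates the points of $K$.
\end{enumerate}
As in \cite{mths}, the halted process takes its values in $X$. The countability assumption
A6 of \cite{mths} need not be imposed.

\begin{rem}
The problem statement of \cite{mths} describes $\tau_X$ as the first contact with
$\partial X$, whereas its assumption A3 refers to the first exit. The two agree if the
process exits as soon as it touches the boundary. When they differ, the theorem needs the
exit time. For example, take $\dot x=2(t-1)$ on $[0,3]$, with $X=[0,5]$, $X_0=\{1\}$ and
$X_u=[3,4]$. The solution $(t-1)^2$ stays in $X$ and reaches $X_u$, so the LP below has
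value $1$, although the solution touches $\partial X$ first.
\end{rem}

\subsection{Measure Program}

The LP of \cite{mths} is
\begin{subequations}
\label{eq:lp}
\begin{align}
p^*(t_0,X_0)=\sup\quad&\inp{1}{\mu_u}\\
\text{s.t.}\quad&\inp{v}{\mu_u+\mu_c}=\inp{v(t_0,\cdot)}{\mu_0}+\inp{\Lie v}{\mu}
\qquad\forall v\in\cs,\label{eq:liou}\\
&\mu_0\in\Mp{X_0},\quad \inp{1}{\mu_0}=1,\\
&\mu,\ \mu_c\in\Mp{K},\quad\mu_u\in\Mp{U}.
\end{align}
\end{subequations}

\begin{thm}[{\cite[Theorem 3.1]{mths}}]
\label{thm:main}
In continuous or discrete time, $p^*(t_0,X_0)\geq P^*(t_0,X_0)$ under A3, and
$p^*(t_0,X_0)=P^*(t_0,X_0)$ under A1--A5.
\end{thm}
\begin{proof}
The proof is given in Appendix \ref{app:gap}.
\end{proof}

\begin{cor}
\label{cor:fixed}
Assume A1--A5. If the probability measure $\mu_0$ is prescribed, then the value of
\eqref{eq:lp} is $\inp{P^*(t_0,\cdot)}{\mu_0}$.
\end{cor}
\begin{proof}
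The proof is given in Appendix \ref{app:fixed}.
\end{proof}

\subsection{Function Program}

The barrier functions, called risk contours in \cite{mths}, form the set
\[
\rs=\{v\in\cs:\ \Lie v\leq0\text{ and }v\geq I_U\text{ on }K\}.
\]
For any $v\in\rs$ and any feasible point of \eqref{eq:lp}, constraint \eqref{eq:liou}
gives
\begin{equation}
\label{eq:weak}
\inp{1}{\mu_u}\leq\inp{v}{\mu_u+\mu_c}\leq\inp{v(t_0,\cdot)}{\mu_0}.
\end{equation}
The proof of Theorem \ref{thm:main} constructs enough barrier functions to recover strong
duality and the convergence of risk contours, which \cite{mths} treats separately.

\begin{cor}
\label{cor:dual}
In continuous time and under A1--A5,
\[
\inf_{v\in\rs}\ \max_{x\in X_0}v(t_0,x)=p^*(t_0,X_0).
\]
Moreover, some sequence in $\rs$ converges to $P^*$ from above, both pointwise on $K$ and
in $L_1$ of every finite measure on $K$.
\end{cor}
\begin{proof}
The proof is given in Appendix \ref{app:dual}.
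\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Exactness of the unsafety LP does not require a representation of its feasible points by
processes. A tolerance in the martingale condition gives a concave value function, and its
polynomial approximations are barrier functions after a small correction. The only
compactness argument on paths is the one that removes the tolerance. A quantitative
version of that step, for particular classes of generators, would be a starting point for
bounding the degree of nearly optimal barrier functions.

\appendix

\section{Proof of No-Relaxation-Gap}
\label{app:gap}

Section \ref{app:upper} proves the first claim of Theorem \ref{thm:main}. Sections
\ref{app:concave} and \ref{app:limit} work in continuous time under A1--A5. Section
\ref{app:finish} completes the proof in both continuous and discrete time.

\subsection{Upper-Bound}
\label{app:upper}

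Take a trajectory from $(t_0,x_0)$ with $x_0\in X_0$, and let $\mu,\mu_\tau$ be its
occupation and terminal measures. Set $\mu_0=\delta_{x_0}$, let $\mu_u$ be the restriction
of $\mu_\tau$ to $U$, and set $\mu_c=\mu_\tau-\mu_u$. By \eqref{eq:dynkin}, these measures
are feasible for \eqref{eq:lp}, with objective $\prb[Z_\tau\in U]$. Hence
$p^*(t_0,X_0)\geq P^*(t_0,X_0)$.

\subsection{Concave Value Function}
\label{app:concave}

Since $C(K)^2$ is separable, there are $v_1,v_2,\ldots\in\cs$ such that the pairs
$(v_j,\Lie v_j)$ are uniformly dense in the graph of $\Lie$. Enlarge this countable family
so that $v_1=t$ and the square of each member is again a member. Write
$V_k=(v_1,\dots,v_k)$.

\begin{defn}
A \textbf{$k$-path with mean $y\in\R^k$} is a path $(Z,\tau)$ together with an
$\R^k$-valued martingale $M$, for the same filtration, such that $\E M_0=y$ and, almost
surely,
\begin{equation}
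\label{eq:tol}
|N^{V_k}_s-M_s|\leq1/k\qquad\forall s\geq0 .
\end{equation}
With $\sup\emptyset=-\infty$, define
\[
\Phi_k(y)=\sup\big\{\prb[Z_\tau\in U]:(Z,\tau,M)\text{ is a $k$-path with mean }y\big\},
\qquad w_k=\Phi_k\circ V_k .
\]
\end{defn}

Condition \eqref{eq:tol} is the only dynamical constraint on a $k$-path. In particular,
its starting point may be random, and its time coordinate may pause or jump.

\begin{lem}
\label{lem:barrier}
Each $w_k$ is a uniform limit on $K$ of members of $\rs$.
\end{lem}
\begin{proof}
Write $V=V_k$ and $\Phi=\Phi_k$, and fix $h>0$ with $h\|\Lie V\|<1/k$. We use three
operations on $k$-paths.

\emph{Mixing.} Given $k$-paths with means $y$ and $y'$, toss a coin of bias $\lambda$ at
time $0$ and follow the selected one. The result is a $k$-path with mean
$\lambda y+(1-\lambda)y'$, and the probabilities of ending in $U$ are averaged with the
same weights. Hence $\Phi$ is concave.

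\emph{Stopping.} If $z\in K$ and $|y-V(z)|<1/k$, then $Z\equiv z$, $\tau=0$, $M\equiv y$
is a $k$-path, so $\Phi(y)\geq I_U(z)$. Hence $w_k\geq I_U$. By concavity,
$0\leq\Phi\leq1$ on the convex hull $O$ of these open balls. The set $O$ is open, and it
contains the compact set $B=V(K)\cup(V-h\Lie V)(K)$.

\emph{Waiting.} Given a $k$-path $(Z,\tau,M)$ with mean $V(z)$, wait at $z$ for time $h$
before following it. That is, set $\tau'=\tau+h$ and
\[
(Z'_s,M'_s)=
\begin{cases}
\big(z,\ V(z)-h\Lie V(z)\big), & s<h,\\
\big(Z_{s-h},\ M_{s-h}-h\Lie V(z)\big), & s\geq h,
\end{cases}
\]
with the filtration trivial before time $h$ and shifted by $h$ afterwards. Then $M'$ is a
martingale, because $M$ has mean $V(z)$. The new error in \eqref{eq:tol} is
$(h-s)|\Lie V(z)|<1/k$ for $s<h$, and is the old error at time $s-h$ for $s\geq h$. This
gives a $k$-path with mean $V(z)-h\Lie V(z)$ and the same endpoint. Hence
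\begin{equation}
\label{eq:wait}
\Phi(V-h\Lie V)\geq\Phi(V)\qquad\text{on }K.
\end{equation}

Now let $\eta>0$. Lemma \ref{lem:poly} gives a concave polynomial $\phi$ with
$|\phi-\Phi|\leq\eta$ on $B$, and $\phi(V)\in\cs$ by A4 and A5. Using \eqref{eq:jensen},
then concavity of $\phi$, and then \eqref{eq:wait},
\[
h\,\Lie[\phi(V)]\ \leq\ h\,\nabla\phi(V)\cdot\Lie V\ \leq\ \phi(V)-\phi(V-h\Lie V)\
\leq\ 2\eta .
\]
The function $v=\phi(V)+\eta+2\eta(T-t)/h$ therefore satisfies $\Lie v\leq0$ and
\[
I_U\ \leq\ w_k\ \leq\ v\ \leq\ w_k+2\eta\big(1+(T-t_0)/h\big).
\]
Thus $v\in\rs$, and $v\to w_k$ uniformly as $\eta\to0$.
\end{proof}

\subsection{Removal of the Tolerance}
\label{app:limit}

\begin{lem}
\label{lem:limit}
For every $z\in K$, the sequence $w_k(z)$ decreases to $P^*(z)$.
\end{lem}
\begin{proof}
Deleting the last coordinate of $M$ turns a $(k+1)$-path into a $k$-path. A trajectory
from $z$ is a $k$-path with mean $V_k(z)$, on taking $M=N^{V_k}$. Hence
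$w_k(z)\geq w_{k+1}(z)\geq P^*(z)$.

For the reverse bound, choose $k$-paths $(Z^k,\tau_k,M^k)$ with mean $V_k(z)$ and
$\prb[Z^k_{\tau_k}\in U]\geq w_k(z)-1/k$. Write $N^{v,k}$ for the process $N^v$ of the
$k$-th path. For $v\in\{v_1,\dots,v_k\}$ and bounded stopping times $\sigma\leq\sigma'$,
optional stopping and \eqref{eq:tol} give
\begin{equation}
\label{eq:almost}
\big|\E[N^{v,k}_{\sigma'}-N^{v,k}_\sigma\mid\mathcal F_\sigma]\big|\leq2/k,
\qquad |\E v(Z^k_0)-v(z)|\leq1/k .
\end{equation}

\emph{Tightness.} Taking $v=t$, $\sigma=0$ and $\sigma'=s\to\infty$ gives
$\E\tau_k\leq T-t_0+2$, so $(\tau_k)$ is tight. Next, let $\sigma'\leq\sigma+\delta$.
Apply \eqref{eq:almost} to $v_j^2$ and $v_j$, and use $(b-a)^2=(b^2-a^2)-2a(b-a)$. For
each $j$ and all large $k$, this yields
\[
\E\big(v_j(Z^k_{\sigma'})-v_j(Z^k_\sigma)\big)^2\leq C_j(\delta+1/k),
\]
where $C_j$ depends only on $v_j$. The $v_j$ separate points, so for each $\rho>0$ some
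finite sum $\sum_j(v_j(a)-v_j(b))^2$ has a positive lower bound on the compact set
$\{(a,b)\in K^2:|a-b|\geq\rho\}$. Markov's inequality and Lemma \ref{lem:aldous} now show
that $(Z^k)$ is tight. After passing to a subsequence and using Skorokhod's
representation, we may assume that $(Z^k,\tau_k)\to(Z,\tau)$ almost surely. From here on,
only the laws of the pairs $(Z^k,\tau_k)$ matter.

\emph{The endpoint.} At each continuity point $s>\tau$ of $Z$, we have
$Z^k_{\tau_k}=Z^k_s$ for large $k$, and $Z^k_s\to Z_s$. By right-continuity, $Z$ is
therefore constant on $[\tau,\infty)$, and $Z^k_{\tau_k}\to Z_\tau$. Since $U$ is closed,
\begin{equation}
\label{eq:end}
\prb[Z_\tau\in U]\geq\lim_k w_k(z).
\end{equation}

\emph{The limit is a trajectory.} Let $J$ consist of $0$ and the times at which $Z$ is
almost surely continuous. Take $s<s'$ in $J$, and let $H(Z,\tau)$ be a bounded continuous
function of finitely many pairs $(Z_r,r\wedge\tau)$ with $r\in J$ and $r\leq s$. For
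$v=v_j$, bounded convergence and \eqref{eq:almost} give
\[
\E\big[H(Z,\tau)(N^v_{s'}-N^v_s)\big]
=\lim_k\E\big[H(Z^k,\tau_k)(N^{v,k}_{s'}-N^{v,k}_s)\big]=0 .
\]
By density of the pairs $(v_j,\Lie v_j)$, the left side vanishes for every $v\in\cs$.
Since $J$ is dense and paths are right-continuous, each $N^v$ is a martingale for the
right-continuous filtration generated by $(Z_s,s\wedge\tau)$. The time $\tau$ is a
stopping time of this filtration.

The second bound in \eqref{eq:almost}, applied to $v_j$ and $v_j^2$, gives
$\E(v_j(Z_0)-v_j(z))^2=0$ for all $j$. Hence $Z_0=z$. Finally, let $\theta$ be the time
coordinate of $Z$. By \eqref{eq:time}, $N^t_s=\theta_s-(s\wedge\tau)$, and integration by
parts gives
\[
N^{t^2}_s=\theta_0^2+2\int_0^s\theta_{r-}\,dN^t_r+[N^t]_s .
\]
Taking expectations shows that the quadratic variation $[N^t]$ vanishes, so
$\theta_s=\theta_0+(s\wedge\tau)$. Thus $(Z,\tau)$ is a trajectory from $z$, and
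\eqref{eq:end} gives $\lim_kw_k(z)\leq P^*(z)$.
\end{proof}

\subsection{No-Relaxation-Gap}
\label{app:finish}

Let $(\mu_0,\mu,\mu_c,\mu_u)$ be feasible for \eqref{eq:lp}. In continuous time,
\eqref{eq:weak} and Lemma \ref{lem:barrier} give
$\inp{1}{\mu_u}\leq\inp{w_k(t_0,\cdot)}{\mu_0}$ for every $k$. By Lemma \ref{lem:limit},
$P^*$ is Borel, and bounded convergence yields
\begin{equation}
\label{eq:final}
\inp{1}{\mu_u}\ \leq\ \inp{P^*(t_0,\cdot)}{\mu_0}\ \leq\ P^*(t_0,X_0).
\end{equation}

In discrete time, no smoothing is needed. The algebra $\cs$ is dense in $C(K)$ by the
Stone--Weierstrass theorem. Thus \eqref{eq:liou} is the identity of measures
$\mu_u+\mu_c=\delta_{t_0}\otimes\mu_0+(\mu\Pi-\mu)/\Delta t$, and it holds for all bounded
Borel $v$. The hitting probability $P^*$ is Borel, equals $1$ on $U$, and equals $\Pi P^*$
off $U$. So $P^*\geq I_U$ and $\Pi P^*\leq P^*$, and the computation \eqref{eq:weak} with
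$v=P^*$ gives \eqref{eq:final}.

In both cases $p^*(t_0,X_0)\leq P^*(t_0,X_0)$. Together with Section \ref{app:upper}, this
proves Theorem \ref{thm:main}. \qed

\section{Proofs of the Corollaries}
\label{app:cor}

\subsection{Prescribed Initial Distribution}
\label{app:fixed}

By \eqref{eq:final}, the value in Corollary \ref{cor:fixed} is at most
$\inp{P^*(t_0,\cdot)}{\mu_0}$. In discrete time, this bound is attained by starting the
chain from $\mu_0$ in Section \ref{app:upper}.

In continuous time, the strong law of large numbers gives empirical measures $\mu_0^j$
that converge weakly to $\mu_0$ and satisfy
$\inp{P^*(t_0,\cdot)}{\mu_0^j}\to\inp{P^*(t_0,\cdot)}{\mu_0}$. Average the measures of
Section \ref{app:upper} over nearly optimal trajectories from the atoms of $\mu_0^j$. This
gives feasible points with initial measure $\mu_0^j$ and objective at least
$\inp{P^*(t_0,\cdot)}{\mu_0^j}-1/j$. All masses are at most $\max(1,T-t_0)$, so a
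subsequence converges weakly. Since $v$ and $\Lie v$ are continuous, the limit is feasible
with initial measure $\mu_0$, and it attains the bound. \qed

\subsection{Strong Duality and Risk Contour Convergence}
\label{app:dual}

By Lemma \ref{lem:barrier}, the $w_k$ are continuous, and there are $u_k\in\rs$ with
$w_k\leq u_k\leq w_k+1/k$. By Lemma \ref{lem:limit}, $u_k\to P^*$ from above, pointwise
and boundedly, and hence in $L_1$ of every finite measure.

Let $c=\lim_k\max_{X_0}w_k(t_0,\cdot)$. The sets $\{x\in X_0:w_k(t_0,x)\geq c\}$ are
nonempty, compact and nested. At a common point $x$ we have $P^*(t_0,x)\geq c$. Therefore
\[
\inf_{v\in\rs}\max_{X_0}v(t_0,\cdot)\ \leq\ \lim_k\max_{X_0}u_k(t_0,\cdot)\ =\ c\ \leq\
P^*(t_0,X_0)\ =\ p^*(t_0,X_0).
\]
The opposite inequality follows from \eqref{eq:weak}. This proves Corollary
\ref{cor:dual}. \qed

\begin{thebibliography}{99}

\bibitem{prajna}
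S. Prajna, A. Jadbabaie, and G. J. Pappas, ``Stochastic safety verification using barrier
certificates,'' in \emph{43rd IEEE Conference on Decision and Control}, 2004,
pp. 929--934.

\bibitem{mths}
J. Miller, M. Tacchi, D. Henrion, and M. Sznaier, ``Unsafe probabilities and risk contours
for stochastic processes using convex optimization,'' arXiv:2401.00815, 2024.

\bibitem{cho}
M. J. Cho and R. H. Stockbridge, ``Linear programming formulation for optimal stopping
problems,'' \emph{SIAM J. Control Optim.}, vol. 40, no. 6, pp. 1965--1982, 2002.

\bibitem{ks98}
T. G. Kurtz and R. H. Stockbridge, ``Existence of Markov controls and characterization of
optimal Markov controls,'' \emph{SIAM J. Control Optim.}, vol. 36, no. 2, pp. 609--653,
1998.

\bibitem{ks01}
T. G. Kurtz and R. H. Stockbridge, ``Stationary solutions and forward equations for
controlled and singular martingale problems,'' \emph{Electron. J. Probab.}, vol. 6,
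no. 17, pp. 1--52, 2001.

\bibitem{ech}
P. Echeverr\'ia, ``A criterion for invariant measures of Markov processes,''
\emph{Z. Wahrsch. Verw. Gebiete}, vol. 61, pp. 1--16, 1982.

\bibitem{ek}
S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}.
Wiley, 1986.

\bibitem{burkholder}
D. L. Burkholder, ``Boundary value problems and sharp inequalities for martingale
transforms,'' \emph{Ann. Probab.}, vol. 12, no. 3, pp. 647--702, 1984.

\bibitem{fv}
W. H. Fleming and D. Vermes, ``Convex duality approach to the optimal control of
diffusions,'' \emph{SIAM J. Control Optim.}, vol. 27, no. 5, pp. 1136--1155, 1989.

\bibitem{krylov}
N. V. Krylov, ``On the rate of convergence of finite-difference approximations for
Bellman's equations with variable coefficients,'' \emph{Probab. Theory Related Fields},
vol. 117, pp. 1--16, 2000.

\bibitem{xue}
B. Xue, ``Sufficient and necessary smooth barrier-like conditions for continuous-time
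finite-horizon safety verification,'' arXiv:2611.04888, 2026.

\bibitem{js}
J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed.
Springer, 2003.

\end{thebibliography}

\end{document}
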